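# Learning Extended Mean Field Control in One Episode without Controllability

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a large population can learn a nearly optimal policy for an unknown extended mean field control problem during the single episode in which it is scored. The state lives on a torus and the noise is constant and nondegenerate. The coefficients are Lipschitz and independent of time, and they depend polynomially on the state–action law and analytically on the state law. The terminal reward is either zero or can be read off along the way. No convexity or controllability is assumed.

We construct one deterministic feedback policy, the same for all models in the class, whose scalar reward curve on an arbitrarily short initial interval determines the value of every Markov policy over the whole horizon. The determination is logarithmically stable. It follows that the minimax regret of one episode with $M$ agents is at most $C(\log M)^{-c}$. In dimension at least two it is at least $c/\log M$, already for smooth pairwise interactions and fully observed states. In those dimensions the regret need not vanish if the noise is degenerate, if the dependence on the law is only smooth, or if the coefficients depend on time.

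## 1 Introduction

**Extended MFC.** In extended mean field control (MFC), a planner directs a population whose dynamics and rewards depend on the joint law of states and controls [2]. A representative agent follows
$$dX_t=b(X_t,\alpha_t,\Gamma_t)\,dt+\sigma\,dW_t,\qquad \Gamma_t=\mathbb P_{(X_t,\alpha_t)},\qquad X_0\sim\mu_0. \tag{1.1}$$
In reinforcement learning (RL) the coefficients are unknown, and the planner must find a good policy by acting on the system.

**RL with deterministic policies.** Cheng, Guo, Pham and Zhang [1] give a model-free policy gradient for this problem. They identify the value and the advantage rate through an invariance principle along flows of state laws. That principle is imposed from every initial pair $(t,\mu)$ and for all nearby policy parameters [1, Theorems 2.3 and 3.1].

An episode supplies much less. The law moves deterministically, so the planner sees one curve in an infinite-dimensional space. Adding agents makes this curve more precise but produces no second curve. The planner may also be unable to move the law in most directions. We ask how much can be learned from one curve, and whether it can be learned early enough to be of use.

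**Our work.** We assume a toroidal state space, constant nondegenerate noise, and autonomous Lipschitz coefficients that are polynomial in $\Gamma$ and analytic in the state law (Assumption 2.1). Under these conditions, the beginning of one well-chosen curve determines the whole optimization problem.

We first prove that polynomially many test controls in $1/\varepsilon$ determine the values of all Markov policies to accuracy $\varepsilon$ (Theorem 2.1). The test controls do not depend on the model, and each has few switches in time. The proof decomposes a policy into dyadic scales and weights scale $j$ by $\zeta^j$. The value turns out to be analytic in $\zeta$ beyond $\zeta=1$.

We then show that each test control need only be run for a very short time, because its reward curve can be continued analytically through its switches. All the tests fit into a window in which the population barely moves, so no reset is needed. This gives a universal exploration policy with a logarithmic stability estimate (Theorem 2.2).

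Finally, we turn to $M$ agents and one episode, with a terminal reward that is zero or observable along the way. The minimax regret is at most a negative power of $\log M$, and in dimension at least two it is at least $c/\log M$ (Theorem 3.1). In that case $\exp(\varepsilon^{-\Theta(1)})$ agents are necessary and sufficient for regret $\varepsilon$. Regret is measured against the global optimum, and the planner in the upper bound observes only one noisy scalar signal. None of nondegeneracy, analyticity and autonomy can simply be dropped (Theorem 3.2).

These results concern information rather than computation. The algorithm is not computationally efficient, and we do not identify the exact power of $\log M$. The two numerical examples of [1] have degenerate noise and are not covered.

**Earlier work.** Policy gradient methods for MFC are developed in [1, 4, 14, 15]. Global guarantees in discrete time are obtained in [12, 17] from repeated episodes. For finite state spaces, [5] fits approximate models to exploratory data and bounds the loss of the policy used afterwards. Regret within one finite horizon is studied in [6] for a scalar linear system with one unknown parameter. We know of no earlier result that gives vanishing regret in one episode for a nonparametric class of mean field problems without a controllability or excitation condition.

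The closest antecedent of Theorem 2.2 is Sussmann's theorem on universal inputs for finite-dimensional analytic systems [19], which is qualitative. Analyticity in time has also been used to identify coefficients of linear parabolic equations from a single input [7]. Here the equation is nonlinear and infinite-dimensional, the output is scalar, and the estimate is quantitative.

Several tools are borrowed. Relaxing extended MFC by mixing state–action laws, and approximating such mixtures by feedback controls, are ideas of Djete [9, 10]. The principle that holomorphic maps preserve polynomial approximability appears in Cohen and DeVore [8]. We obtain analyticity in time by Angenent's parameter method [3], and particle estimates by the entropy method of Jabin and Wang [13].

**Notation.** Let $\mathbb T^n=(\mathbb R/\mathbb Z)^n$, $A=[-1,1]^d$ and $Z=\mathbb T^n\times A$. We write $\mathcal P$ for the probability measures on $\mathbb T^n$, with the weak topology and the Wasserstein distance $\mathcal W_1$. The norm $\|\cdot\|$ of a complex measure is its total variation, and we identify a density with its measure. The open disc with centre $z$ and radius $\rho$ is $D(z,\rho)$, and $\mathbb N$ includes $0$. Positive constants $c,C$ may change between occurrences and depend only on $n,d$ and the parameters $p,L$ below.

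## 2 Model-free identification of McKean–Vlasov values

We normalize the horizon to one. The reward of (1.1) is
$$\mathbb E\int_0^1r(X_t,\alpha_t,\Gamma_t)\,dt+G(\mu_1),\qquad \mu_t=\mathbb P_{X_t}.$$
Fix an integer $p\ge1$ and a number $L\ge1$. Let $\mathcal U$ be the set of complex measures on $\mathbb T^n$ at total variation distance less than $1/L$ from $\mathcal P$.

**Assumption 2.1.**

1. The initial law $\mu_0\in\mathcal P$ is arbitrary. The matrix $\sigma$ is constant, and $L^{-1}I\le\sigma\sigma^\top\le LI$.
2. There is a continuous function $K:\mathcal P\times Z^p\to\mathbb R^{n+1}$ such that
$$(b,r)(z,\Gamma)=\int K(\mu;z,z_2,\dots,z_p)\,\Gamma(dz_2)\cdots\Gamma(dz_p),$$
where $\mu$ is the state marginal of $\Gamma$. The function $G:\mathcal P\to\mathbb R$ is continuous.
3. As functions of $\mu$, $K$ and $G$ extend holomorphically to $\mathcal U$. The extensions are bounded by $L$, and $K(\mu;\cdot)$ is $L$-Lipschitz on $Z^p$ for every $\mu\in\mathcal U$.

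A *model* is a tuple $(K,G,\sigma,\mu_0)$ satisfying this assumption. Every interaction among $p$ agents through a Lipschitz kernel in their states and actions is included for some $L$. The kernel may also depend analytically on moments of $\mu$. The action may affect only some coordinates of the state, or none.

A *policy* is a Borel probability kernel $\pi_t(da\mid x)$. It is *deterministic* if $\pi_t(\cdot\mid x)=\delta_{\varphi(t,x)}$. With $\Gamma_t=\mu_t(dx)\pi_t(da\mid x)$, define the *reward curve*, the value and the optimal value by
$$y^\pi(t)=\int_0^t\!\!\int r(z,\Gamma_s)\,\Gamma_s(dz)\,ds+G(\mu_t),\qquad J(\pi)=y^\pi(1),\qquad V^*=\sup_\pi J(\pi).$$

**Lifted controls.** As observed in [1], the dynamics are not linear in $\pi$. The generator is, however, linear in $\pi^{\otimes p}$. A *lifted control* is a Borel family $\Lambda_t(\mathbf x,d\mathbf a)$ of complex measures on $A^p$, indexed by time and $\mathbf x\in(\mathbb T^n)^p$, with finite norm $\|\Lambda\|=\sup_{t,\mathbf x}\|\Lambda_t(\mathbf x,\cdot)\|$. It is *proper* if these are probability measures. For a density $\mu\in\mathcal U$, put
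$$(B_t^\Lambda,R_t^\Lambda)(\mu)(x_1)=\mu(x_1)\int K(\mu;\mathbf x,\mathbf a)\,\Lambda_t(\mathbf x,d\mathbf a)\prod_{i=2}^p\mu(x_i)\,dx_i. \tag{2.1}$$
Let $P_t$ be the semigroup of $\sigma W$. The flow and reward curve from $\nu\in\mathcal P$ are defined by
$$\mu_t=P_t\nu-\int_0^t\nabla\!\cdot P_{t-s}B^\Lambda_s(\mu_s)\,ds,\qquad y^\Lambda(t;\nu)=\int_0^t\!\!\int R_s^\Lambda(\mu_s)\,dx\,ds+G(\mu_t). \tag{2.2}$$
This is well posed for proper $\Lambda$ (Lemma 5.1). We write $J(\Lambda;\nu)=y^\Lambda(1;\nu)$ and omit $\nu$ when $\nu=\mu_0$. A policy corresponds to $\Lambda_t=\pi_t^{\otimes p}$.

The state law under any adapted control solves (2.2) with $\pi_t$ the conditional law of $\alpha_t$ given $X_t$. Hence $V^*$ dominates the values of all open-loop controls and all feedbacks $\varphi(t,x,\mu)$. By Lemma 5.3, it is approached by deterministic policies.

**Pulses and probes.** Let $\Lambda^0=\delta_0^{\otimes p}$ correspond to the constant action $0$. For $j\ge1$ let $A_j=A\cap2^{-j}\mathbb Z^d$. Consider vectors $u=(u_{\square,a})$ indexed by the dyadic cubes $\square\subset\mathbb T^n$ of side $2^{-j}$ and the actions $a\in A_j\setminus\{0\}$. Their dimension is $N_j\le2^{Cj}$. Set
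$$\pi_u(\cdot\mid x)=\delta_0+\sum_a u_{\square,a}(\delta_a-\delta_0),\qquad x\in\square .$$
Let $S(t)=1/(1+e^{-t})$. For a dyadic interval $I=[t^-,t^+)\subset[0,1)$ of length $2^{-j}$, set
$$\gamma_I(t)=S\big(4^j(t-t^-)\big)-S\big(4^j(t-t^+)\big).$$
At each level $j$ we have $\gamma_I\ge0$, $\sum_I\gamma_I\le1$ and $\int|\gamma_I-\mathbf 1_I|\,dt\le C4^{-j}$.

A *pulse* of level $|e|=j$ is a pair $e=(I,\xi)$, where $I$ is such an interval and $\xi\in\mathbb N^{N_j}$ has $|\xi|_1\le p$. It defines the lifted control
$$H_e=\gamma_I(t)\big(\pi_{\xi/p}^{\otimes p}-\Lambda^0\big).$$
A *probe of order* $m\ge1$ is a lifted control
$$\Lambda=\Lambda^0+\frac sm\sum_{i=1}^kH_{e_i},\qquad s\in[0,1],\qquad |e_1|+\dots+|e_k|\le m. \tag{2.3}$$
Since $k\le m$, a probe is at each time a convex combination of lifted stationary policies. In particular it is proper. There are at most $2^{Cj}$ pulses of level $j$, and an integer $l$ has at most $2^l$ ordered decompositions into positive parts. So there are at most $e^{Cm}$ admissible words $(e_1,\dots,e_k)$.

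Below, a prime denotes a quantity computed in a second model. All four components of the two models may differ.

**Theorem 2.1.** *Let two models satisfy Assumption 2.1. If $|J(\Lambda)-J'(\Lambda)|\le\eta$ for all probes $\Lambda$ of order $m$, then*
$$\sup_\pi|J(\pi)-J'(\pi)|\le C\big(2^{-m}+e^{Cm}\eta^{c}\big)^{c}.$$

By Lemmas 5.1 and 5.3, we may discretize $s$ and replace the probes by deterministic policies. Thus for $\varepsilon\le1/2$ there is a fixed list of at most $\varepsilon^{-C}$ deterministic policies whose values, known within $\varepsilon^C$, determine all values within $\varepsilon$. The next theorem replaces this list by the beginning of a single run.

**Theorem 2.2.** *There are a deterministic policy $\varphi^\circ$ and a number $\kappa>0$, depending only on $(n,d,p,L)$, with the following property. Let two models satisfy Assumption 2.1, and let $y,y'$ be their reward curves under $\varphi^\circ$. If $\tau\in(0,1]$, $\Delta\in(0,1/e]$ and $\int_0^\tau|y-y'|\,dt\le\Delta$, then*
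$$\sup_\pi|J(\pi)-J'(\pi)|\le\frac{C}{\tau\,(\log(1/\Delta))^{\kappa}}.$$
*In particular, if $y=y'$ on some initial interval, then $J(\pi)=J'(\pi)$ for every policy $\pi$.*

## 3 Single-Episode Learning for Extended MFC Problems

### 3.1 Problem formulation

Consider $M$ agents with independent initial states of law $\mu_0$. Let $\mu_t^M$ and $\Gamma_t^M$ be their empirical state and state–action laws. The states and reward signals satisfy
$$dX_t^i=b(X_t^i,\alpha_t^i,\Gamma_t^M)\,dt+\sigma\,dW_t^i,\qquad dY^i_t=r(X_t^i,\alpha_t^i,\Gamma_t^M)\,dt+d\widetilde W_t^i,$$
with $Y_0^i=0$ and independent Brownian motions $W^i,\widetilde W^i$. The *aggregate signal* is
$$Y_t=\frac1M\sum_{i=1}^MY_t^i+G(\mu_t^M).$$
For $G=0$ this is the average recorded reward. Otherwise we assume that $G(\mu^M_t)$ can be read off, as it can when $G$ is known and the states are observed.

A *learner* chooses the actions as progressively measurable functions of $(X^i,Y^i)_{i\le M}$, of $Y$, and of an independent random seed. It knows $(n,d,p,L)$ but not the model. The law of the controlled system is defined by Girsanov's theorem. There is one episode, and the regret is
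$$\operatorname{Reg}_M=V^*-\mathbb E\Big[\frac1M\sum_{i=1}^M\int_0^1r(X_t^i,\alpha_t^i,\Gamma_t^M)\,dt+G(\mu_1^M)\Big].$$
Let $\mathfrak R_M$ be the infimum over learners of the supremum of $\operatorname{Reg}_M$ over models.

### 3.2 Minimax regret

**Theorem 3.1.** *Consider the models of Assumption 2.1, and let $\kappa$ be as in Theorem 2.2. For all sufficiently large $M$:*

1. *$\mathfrak R_M\le C(\log M)^{-\kappa/4}$. This bound is achieved by a learner that observes only $Y$ and gives all agents the same deterministic feedback policy.*
2. *If $n,p\ge2$ and $L$ exceeds an absolute constant, then $\mathfrak R_M\ge c/\log M$. This holds already on two models with smooth pairwise kernels and $G=0$, which have the same reward, noise and smooth positive initial density.*

The positive density in part 2 shows that the logarithm is not caused by unvisited states. It is caused by unvisited laws.

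**Theorem 3.2.** *Let $n,p\ge2$, and weaken Assumption 2.1 in any one of the following ways:*

1. *$\sigma\sigma^\top$ may be singular;*
2. *$K$ may depend on $\mu$ through a $C^\infty$ function of one smooth moment;*
3. *$K$ may depend smoothly on time.*

*Then, for $L$ large enough, there are two models with $G=0$ and a constant $c>0$ such that, for all large $M$, every learner has regret at least $c$ in one of them.*

## 4 Single-Episode Learning Algorithm

**Exploration.** We now define $\varphi^\circ$. For constants $C_1,C_2$ fixed in Section 5.2, let
$$\tau_m=e^{-C_1m},\qquad \eta_m=\exp(-e^{C_2m}).$$
Let $\mathscr Q_m$ be the finite set of probes of order $m$ with $s\in\sqrt{\tau_m}\,\mathbb N\cap[0,1]$. For each $m\ge1$, divide $[\tau_{m+1},\tau_m)$ into slots of equal length $\delta_m$, one for each $\Lambda\in\mathscr Q_m$.

Lemma 5.3 provides a deterministic policy $\varphi^\Lambda$ whose reward curve is within $\eta_m$ of that of $\Lambda$, in every model and from every initial law. On the slot $[t_0,t_0+\delta_m)$ assigned to $\Lambda$, set
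$$\varphi^\circ(t,x)=\varphi^\Lambda(t-t_0,x).$$
Set $\varphi^\circ=0$ at all remaining times. Thus every probe is started and then abandoned almost at once. The switching is common to all agents, which is in the spirit of the parameter-space exploration of [1].

**Algorithm 1.**

1. Set $\tau=(\log M)^{-\kappa/2}$. Fix a sequence of models whose reward curves under $\varphi^\circ$ are dense, in $L^1(0,\tau)$, among those of all models.
2. Apply $\varphi^\circ$ on $[0,\tau]$ and record $Y$.
3. Select the first model in the sequence whose curve $\hat y$ minimizes $\|Y-\hat y\|_{L^1(0,\tau)}$ up to $M^{-1/2}$.
4. Let $\hat\varphi$ be a deterministic $\tau$-optimal policy for that model. Apply $\hat\varphi(t-\tau,\cdot)$ on $(\tau,1]$.

## 5 Proofs

### 5.1 Proofs of Technical Results

We use standard facts on holomorphic maps between Banach spaces [16] and the Gronwall inequality with kernel $(t-s)^{-1/2}$ [11, Lemma 7.1.1].

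Let $g_t$ be the kernel of $P_t$. The periodized Gaussian formula extends it holomorphically to $\operatorname{Re}z>0$, with
$$\|\nabla^kg_z\|\le Ct^{-k/2},\qquad z\in D(t,t/2),\quad 0<t\le2,\quad k=0,1,2. \tag{5.1}$$
Cauchy's estimate gives $\|\partial_t\nabla^kg_t\|\le Ct^{-1-k/2}$. Let $\mathsf k$ be $g$ or $\nabla g$, extended by zero outside $0<t\le1$. Integrating these bounds in $t$ shows that, for every space–time shift $h$,
$$\|\mathsf k(\cdot+h)-\mathsf k\|_{L^1(\mathbb R\times\mathbb T^n)}\le C|h|^{1/2}. \tag{5.2}$$

Let $\mathcal X_0$ be the space of bounded Borel maps from $(0,1]$ to complex $L^1(\mathbb T^n)$, with norm $\|v\|_\infty=\sup_t\|v_t\|$. Let $E_j$ denote averaging over the dyadic cubes of side $2^{-j}$ in $(t,x)$. Put
$$[v]_\alpha=\sup_{j\ge1}2^{\alpha j}\|v-E_jv\|_{L^1_{t,x}},\qquad \|v\|_{\mathcal X}=\|v\|_\infty+[v]_{1/4}.$$
The last norm defines a Banach space $\mathcal X\subset\mathcal X_0$. We have
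$$\|v-E_jv\|_{L^1}\le2^{n+1}\sup_{|h|_\infty\le2^{-j}}\|v(\cdot+h)-v\|_{L^1}.$$
Hence the operator $(\mathcal Dv)_t=\int_0^t\nabla\cdot P_{t-s}v_s\,ds$ and the heat flow satisfy
$$\|(\mathcal Dv)_t\|\le C\int_0^t\frac{\|v_s\|}{\sqrt{t-s}}\,ds,\qquad[\mathcal Dv]_{1/2}\le C\|v\|_\infty,\qquad[P_\cdot\nu]_{1/2}\le C. \tag{5.3}$$

Let $\mathcal V$ be the set of complex densities at distance at most $1/(2L)$ from the probability densities. It is closed, convex and stable under spatial averaging. The maps (2.1) are holomorphic in $\mu$ and bounded by $C\|\Lambda\|$. By Cauchy's estimate they are $C\|\Lambda\|$-Lipschitz on $\mathcal V$. Likewise $G$ is $C$-Lipschitz on $\mathcal V$. We abbreviate
$$\mathcal T^\Lambda\mu=P_\cdot\nu-\mathcal D[B^\Lambda(\mu)],\qquad \mathcal R_t^\Lambda\mu=\int_0^t\!\!\int R_s^\Lambda(\mu_s)\,dx\,ds .$$
Assumption 2.1 holds throughout this subsection.

**Lemma 5.1.** *For proper $\Lambda$ and $\nu\in\mathcal P$, equation (2.2) has a unique $\mathcal V$-valued solution. It is a flow of probability densities, with $[\mu]_{1/2}\le C$ and $\mathcal W_1(\mu_t,\nu)\le C\sqrt t$. For proper $\tilde\Lambda$, $\tilde\nu\in\mathcal P$ and $t\in[1/2,1]$,*
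$$|J(\Lambda;\nu)-J(\tilde\Lambda;\tilde\nu)|\le C\big(\|\Lambda-\tilde\Lambda\|+\mathcal W_1(\nu,\tilde\nu)\big),\qquad |y^\Lambda(t;\nu)-J(\Lambda;\nu)|\le C\sqrt{1-t}.$$

*Proof.* For a probability density $\mu$ we have $B_t^\Lambda(\mu)=\beta_t(\cdot,\mu)\mu$, with $\beta$ real and $|\beta|\le L$. Given a flow $\mu$ of probability densities, let $\Phi(\mu)$ be the flow of laws of the diffusion with drift $\beta_t(\cdot,\mu_t)$ and initial law $\nu$. Itô's formula gives
$$\Phi(\mu)=P_\cdot\nu-\mathcal D[\beta(\mu)\Phi(\mu)].$$
By (5.3), $\Phi$ is a contraction for the norm $\sup_te^{-Ct}\|\mu_t\|$ with $C$ large. Its fixed point solves (2.2) and is the law of a diffusion with bounded drift, which gives the $\mathcal W_1$ bound. Uniqueness follows from Gronwall's inequality, and $[\mu]_{1/2}\le C$ follows from (5.3).

By (5.1), $\|P_t\nu-P_t\tilde\nu\|\le Ct^{-1/2}\mathcal W_1(\nu,\tilde\nu)$. Gronwall's inequality then gives
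$$\|\mu_t-\tilde\mu_t\|\le C\|\Lambda-\tilde\Lambda\|+Ct^{-1/2}\mathcal W_1(\nu,\tilde\nu),$$
which proves the first estimate. The second holds because (5.1) and (5.2) imply $\|\mu_t-\mu_1\|\le C\sqrt{1-t}$ for $t\ge1/2$. ∎

Let $\Pi_j\Lambda$ be obtained by averaging $\Lambda$ over dyadic cubes of side $2^{-j}$ in $(t,\mathbf x)$ and rounding each action down to $A_j$. This operation is linear and idempotent. The next lemma shows that the fine scales of a control have a geometrically small effect.

**Lemma 5.2.** *Let $\Lambda,\tilde\Lambda$ be proper and let $\mu$ be a $\mathcal V$-valued flow. Suppose that*
$$\int_0^1\sup_{\mathbf x}\|\Pi_j(\Lambda-\tilde\Lambda)_t(\mathbf x,\cdot)\|\,dt\le Q2^{-j},\qquad[\mu]_{1/4}\le Q.$$
*Then, with a constant that also depends on $Q$,*
$$\|\mathcal T^\Lambda\mu-\mathcal T^{\tilde\Lambda}\mu\|_{\mathcal X}+\sup_t|\mathcal R_t^\Lambda\mu-\mathcal R_t^{\tilde\Lambda}\mu|\le C_Q2^{-j/16}.$$

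*Proof.* Let $v=(v^B,v^R)$ be the function (2.1) for the control $\Lambda-\tilde\Lambda$, evaluated along $\mu$. Then $\|v\|_\infty\le C$. We first show that
$$\|E_jv\|_{L^1_{t,x}}\le C_Q2^{-j/4}. \tag{5.4}$$
Replace $\mu$ by the $\mathcal V$-valued flow $\bar\mu=E_j\mu$. This changes $v$ by at most $CQ2^{-j/4}$ in $L^1_{t,x}$. Next, in $K(\bar\mu_t;\mathbf x,\mathbf a)$, replace $\mathbf x$ by the centre of its cube and round $\mathbf a$. This costs $C2^{-j}$. Every factor other than $\Lambda-\tilde\Lambda$ is now constant on dyadic cubes in $(t,\mathbf x)$ and depends only on the rounded actions. Applying $E_j$ therefore replaces $\Lambda-\tilde\Lambda$ by $\Pi_j(\Lambda-\tilde\Lambda)$. The hypothesis then gives (5.4).

The first inequality of (5.3) implies
$$\|\mathcal DE_jv^B\|_\infty\le C\big(\|E_jv\|_{L^1_{t,x}}\|v\|_\infty\big)^{1/2}\le C_Q2^{-j/8}.$$
In $\mathcal D(v^B-E_jv^B)$, move the symmetric operator $I-E_j$ onto the kernel. By (5.2), this term has $\mathcal X_0$ norm at most $C2^{-j/2}\|v\|_\infty$. Thus $\|\mathcal Dv^B\|_\infty\le C_Q2^{-j/8}$. The inequality $[u]_{1/4}^2\le2\|u\|_\infty[u]_{1/2}$ and (5.3) now give the bound in $\mathcal X$.

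Finally, $|\int_0^t\int v^R|\le\|E_jv\|_{L^1_{t,x}}+C2^{-j}$. ∎

**Lemma 5.3.** *Let $\Lambda$ be a lifted policy or a probe, and let $\eta>0$. There is a deterministic policy $\varphi$ such that $\sup_{t\le1}|y^\varphi(t;\nu)-y^\Lambda(t;\nu)|\le\eta$ for every model and every $\nu\in\mathcal P$.*

*Proof.* Fix $j$. For a policy $\pi$, let $\pi_t^j(\cdot\mid\square)$ be the Lebesgue average of $\pi_t$ over a spatial cube $\square$ of side $2^{-j}$, with actions rounded to $A_j$. Cut $\square$ into parallel slabs of relative volumes $\pi_t^j(a\mid\square)$, $a\in A_j$, and let $\varphi(t,\cdot)=a$ on the slab for $a$. Averages over products of cubes factorize, so
$$\Pi_j\delta_\varphi^{\otimes p}=\Pi_j\pi^{\otimes p}.$$

A probe has the form $\sum_l\lambda_l(t)\pi_l^{\otimes p}$, with stationary policies $\pi_l$ and convex weights $\lambda_l(t)$. Divide each dyadic interval $I$ of length $2^{-j}$ into pieces of lengths $\int_I\lambda_l$. On the $l$-th piece use the slab policy of $\pi_l$. Again $\Pi_j\delta_\varphi^{\otimes p}=\Pi_j\Lambda$.

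In either case, apply Lemma 5.2 along the flow of $\Lambda$, and then Gronwall's inequality. The two flows, and hence the two reward curves, differ by at most $C2^{-j/16}$. Take $j$ large. ∎

We need three kinds of analyticity. For a probe (2.3), let $t_i^\pm$ be the endpoints of the interval of $e_i$, and set
$$\varrho(t)=\min\Big\{t,\ \min_{i,\pm}\max\big(4^{-|e_i|},|t-t_i^\pm|\big)\Big\}.$$
This function is 1-Lipschitz. Bounding $1/\varrho$ by the sum of the reciprocals of its terms gives, for $0<a\le1$,
$$\int_a^1\frac{dt}{\varrho(t)}\le\log\frac1a+C\sum_i|e_i|\le\log\frac1a+Cm. \tag{5.5}$$

For a policy $\pi$ and $j\ge1$, define the proper control
$$\Lambda^j_t=\Lambda^0+\sum_{|I|=2^{-j}}\gamma_I(t)\,\frac1{|I|}\int_I\big((\pi_s^j)^{\otimes p}-\Lambda^0\big)\,ds, \tag{5.6}$$
where $\pi^j$ is as in the proof of Lemma 5.3. Join $\Lambda^0$ to $\pi^{\otimes p}$ by the proper controls
$$\Lambda(\zeta)=(1-\zeta)\sum_{j\ge0}\zeta^j\Lambda^j\quad(0\le\zeta<1),\qquad\Lambda(1)=\pi^{\otimes p}.$$

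**Lemma 5.4.** *The following functions have holomorphic extensions bounded by $C$:*

1. *$\Lambda\mapsto J(\Lambda)$, to the ball $\|\Lambda-\Lambda^0\|<c$;*
2. *$t\mapsto y^\Lambda(t;\nu)$, for any probe $\Lambda$ and $\nu\in\mathcal P$, to $\bigcup_{0<t\le1}D(t,c\varrho(t))$;*
3. *$\zeta\mapsto J(\Lambda(\zeta))$, for any policy $\pi$, to $\bigcup_{0\le\zeta\le1}D(\zeta,c)$.*

*Proof.* We use the implicit function theorem in the following form. Let $\mathcal T(u,\mu)$ be holomorphic and bounded on a product of balls about $(u_*,\mu_*)$. Suppose that $\mathcal T(u_*,\mu_*)=\mu_*$ and that $I-\partial_\mu\mathcal T(u_*,\mu_*)$ is invertible. Then there is a holomorphic family of fixed points $\mu(u)$ in the given ball, for $u$ in a ball about $u_*$. Its radius depends only on the given radii, the bound on $\mathcal T$, and the norm of the inverse. This follows from Cauchy's estimates and the contraction principle.

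In each application, $\mathcal T(u_*,\cdot)=\mathcal T^\Lambda$ for a proper $\Lambda$, and $\mu_*$ is its flow. We use the ball of radius $1/(2L)$ about $\mu_*$, whose elements are $\mathcal V$-valued. By (5.3), $\mathcal L=\partial_\mu\mathcal T^\Lambda(\mu_*)$ is a Volterra operator dominated by the kernel $C(t-s)^{-1/2}$. Hence $\sum_k\|\mathcal L^k\|\le C$ on $\mathcal X_0$. Also, $\mathcal L$ maps $\mathcal X_0$ into $\mathcal X$ with norm at most $C$. Therefore
$$(I-\mathcal L)^{-1}=I+\mathcal L\sum_{k\ge0}\mathcal L^k$$
has norm at most $C$ on both spaces. For parameters that correspond to a proper control, uniqueness identifies the fixed point with the actual flow.

*Part 1.* Apply the theorem on $\mathcal X_0$ with $u=\Lambda$, which enters (2.1) linearly.

*Part 2.* For real $t$, the function $S$ is holomorphic and bounded by $3$ on $D(t,\frac12\max(1,|t|))$. Indeed, on this disc either $|\operatorname{Re}z|\ge1/2$ or $|\operatorname{Im}z|\le1/2$. So the probe extends holomorphically in time to $D(t,\varrho(t)/2)$, with norm at most $13$.

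For $|\lambda|<1/2$ put $z(t)=t+\lambda\varrho(t)$, and consider
$$\mu_t=P_{z(t)}\nu-\int_0^t\nabla\!\cdot P_{z(t)-z(s)}B^\Lambda_{z(s)}(\mu_s)\,\dot z(s)\,ds. \tag{5.7}$$
Since $\varrho$ is 1-Lipschitz and $\varrho(0)=0$, we have $z(t)-z(s)\in D(t-s,(t-s)/2)$ for $0\le s<t$. By (5.1), the right side of (5.7) is holomorphic and bounded in $(\lambda,\mu)$, with values in $\mathcal X_0$. We obtain a holomorphic solution $\mu^\lambda$ for $|\lambda|<c$.

Formula (2.3) defines a proper control also for $t>1$. For real $\lambda$, a change of variables and uniqueness show that $\mu^\lambda_t$ is the actual flow at time $z(t)$. Thus
$$y^\Lambda(t+\lambda\varrho(t);\nu)=\int_0^t\!\!\int R^\Lambda_{z(s)}(\mu^\lambda_s)\,dx\,\dot z(s)\,ds+G(\mu_t^\lambda).$$
The right side gives the extension to $D(t,c\varrho(t))$. These extensions agree on the real axis, so they agree on overlaps.

*Part 3.* We have
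$$\int_0^1\sup_{\mathbf x}\|(\Lambda^j-\Pi_j\pi^{\otimes p})_t(\mathbf x,\cdot)\|\,dt\le2\sum_I\int|\gamma_I-\mathbf 1_I|\,dt\le C2^{-j}.$$
The operator $\Pi_j$ is idempotent and does not increase the norm on the left. So Lemma 5.2 applies to the pair $\Lambda^j,\pi^{\otimes p}$.

Fix $\zeta_*\in[0,1]$ and let $\mu_*$ be the flow of $\Lambda(\zeta_*)$. By Lemma 5.1, $[\mu]_{1/4}\le C$ on the $\mathcal X$-ball of radius $1/(2L)$ about $\mu_*$. On this ball consider
$$\mathcal T(\zeta,\mu)=\mathcal T^{\Lambda^0}\mu+\sum_{j\ge1}\zeta^j\big(\mathcal T^{\Lambda^j}\mu-\mathcal T^{\Lambda^{j-1}}\mu\big).$$
The coefficient of $\zeta^j$ has $\mathcal X$ norm at most $C2^{-j/16}$. The series is therefore holomorphic and bounded for $|\zeta|<2^{1/32}$. Summation by parts shows that it equals $\mathcal T^{\Lambda(\zeta)}\mu$ for $0\le\zeta<1$. At $\zeta=1$ it telescopes to $\mathcal T^{\pi^{\otimes p}}\mu$.

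The same statements hold for the series formed with $\mathcal R_1$ in place of $\mathcal T$. Apply the implicit function theorem on $\mathcal X$ at $\zeta_*$. Inserting the fixed point into the reward series and into $G(\mu_1)$ gives the extension to $D(\zeta_*,c)$. These extensions agree on $[0,1]$, hence on overlaps. ∎

The following form of propagation of smallness is classical.

**Lemma 5.5.** *Let $a\le b$, and let $\rho:[a,b]\to(0,\infty)$ be 1-Lipschitz. Let $f$ be holomorphic on $\bigcup_tD(t,\rho(t))$, with $|f|\le Q$ for some $Q\ge1$. If the mean of $|f|$ over $[a,a+\rho(a)/2]$ is at most $\eta$, then*
$$|f|\le2Q\eta^\omega\quad\text{on }D(b,\rho(b)/4),\qquad\omega=c\,2^{-9\int_a^bdt/\rho(t)}.$$

*Proof.* We may assume $Q=1$ and $\eta<1$. On the given segment $|f'|\le2/\rho(a)$, so the bound on the mean gives $|f|\le2\sqrt\eta$ there. Apply the two-constants theorem [18] in $D(a,\rho(a))$ slit along the segment. It gives $|f|\le(2\sqrt\eta)^c$ on $D(a,\rho(a)/4)$, with an absolute constant $c\in(0,1)$.

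If $|f|\le\theta$ on $D(t,\rho(t)/4)$, the three circles theorem gives $|f|\le\sqrt\theta$ on $D(t,\rho(t)/2)$. This disc contains $D(s,\rho(s)/4)$ whenever $|s-t|\le\rho(t)/8$. A step of length $\rho(t)/8$ contributes at least $1/9$ to $\int dt/\rho$. So $b$ is reached in at most $1+9\int_a^b dt/\rho$ steps. ∎

**Lemma 5.6.** *Let all $M$ agents use a deterministic policy $\varphi$. Let their initial states be independent with laws $\nu_i$, possibly Dirac masses, and put $\nu=M^{-1}\sum_i\nu_i$. Then*
$$\mathbb E|Y_t-y^\varphi(t;\nu)|\le CM^{-1/2},\qquad 0<t\le1.$$

*Proof.* Let $\mu_t$ be the flow from $\nu$, and let $\beta_t(x,\mu)$ be the drift under $\varphi$. Let $\mathbb Q$ be the law of independent particles with initial laws $\nu_i$ and drift $\beta_t(\cdot,\mu_t)$. By uniqueness for the linear equation, the average of their laws at time $t$ is $\mu_t$.

Let $\Psi(\mu)$ be $G(\mu)$, the mean reward rate under $\varphi(t,\cdot)$, or a coordinate of $\beta_t(x,\mu)$ for fixed $x$. It is holomorphic and bounded on $\mathcal U$, so its first two derivatives are bounded on $\mathcal P$. We claim that
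$$\mathbb E_{\mathbb Q}\exp\big(cM|\Psi(\mu_t^M)-\Psi(\mu_t)|^2\big)\le2. \tag{5.8}$$
Moving one particle changes $\Psi(\mu_t^M)$ by at most $C/M$. By McDiarmid's inequality, it suffices to show that the bias is at most $C/M$.

Replace the masses $M^{-1}\delta_{X_t^i}$, one at a time, by $M^{-1}$ times the empirical law of $N$ independent copies of $X_t^i$. At each step, expand $\Psi$ about the probability measure in which this mass is placed at the origin. The linear terms before and after the replacement have equal expectations, and the remainders are $O(M^{-2})$. So the total change in expectation is $O(1/M)$.

As $N\to\infty$, the final measure converges weakly to $\mu_t$. The kernel $K$ evaluated at it converges uniformly, by continuity and compactness. The law of large numbers for bounded V-statistics then shows that $\Psi$ converges in probability to $\Psi(\mu_t)$. This proves the bias bound and (5.8).

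Put $U_t=\sum_i|\beta_t(X_t^i,\mu_t^M)-\beta_t(X_t^i,\mu_t)|^2$. In the $i$-th difference, replace $X_t^i$ inside $\mu_t^M$ by an independent copy, at a cost $C/M$. Conditioning on $X_t^i$, applying (5.8) and using Jensen's inequality over $i$, we get $\mathbb E_{\mathbb Q}e^{cU_t}\le C$.

Let $\mathcal H_t$ be the relative entropy of the interacting system with respect to $\mathbb Q$ up to time $t$. Girsanov's theorem and the entropy inequality give
$$\mathcal H_t\le C\int_0^t\mathbb EU_s\,ds\le C\int_0^t(\mathcal H_s+1)\,ds,$$
so $\mathcal H_1\le C$. The entropy inequality and (5.8) now give $\mathbb E|\Psi(\mu_t^M)-\Psi(\mu_t)|^2\le C/M$. Apply this to the reward rate and to $G$. The observation noise in $Y_t$ has variance $t/M$. ∎

### 5.2 Proofs of Theorems 2.1, 2.2, 3.1 and 3.2

*Proof of Theorem 2.1.* For complex summable sequences $w=(w_e)$ indexed by the pulses, put
$$f(w)=(J-J')\Big(\Lambda^0+\sum_ew_eH_e\Big).$$
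Since $\|H_e\|\le2$, Lemma 5.4(1) shows that $f$ is holomorphic and bounded on $\|w\|_{\ell^1}<c$. Write its expansion in homogeneous polynomials as
$$f(w)=\sum_{k\ge0}f_k(w),\qquad f_k(w)=\sum_{e_1,\dots,e_k}a(e_1,\dots,e_k)\,w_{e_1}\cdots w_{e_k},$$
with symmetric coefficients. With $\mathbf 1_e$ the unit vectors, the polarization formula reads
$$a(e_1,\dots,e_k)=\frac1{k!}\sum_{U\subset\{1,\dots,k\}}(-1)^{k-|U|}f_k\Big(\sum_{i\in U}\mathbf 1_{e_i}\Big). \tag{5.9}$$
Cauchy's estimate and $k^k\le e^kk!$ give $|a(e_1,\dots,e_k)|\le C^{k+1}$ for all words.

Suppose now that $\sum_i|e_i|\le m$, and let $v=m^{-1}\sum_{i\in U}\mathbf 1_{e_i}$. Then $\|v\|_{\ell^1}\le1$, and $sv$ corresponds to a probe of order $m$ for $s\in[0,1]$. So $s\mapsto f(sv)$ is holomorphic and bounded on $D(0,c)$, and has modulus at most $\eta$ on $[0,c/2]$. Lemma 5.5 with $a=b=0$ and Cauchy's estimate give $|f_k(v)|\le C^{k+1}\eta^c$. By (5.9) and homogeneity,
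$$|a(e_1,\dots,e_k)|\le\frac{(2m)^k}{k!}C^{k+1}\eta^c\le e^{Cm}\eta^c\qquad\text{if }\sum_i|e_i|\le m. \tag{5.10}$$

Fix a policy $\pi$. We next express (5.6) in pulses. The map $F(u)=\pi_u^{\otimes p}-\Lambda^0$ is a polynomial of degree at most $p$ in $u\in\mathbb R^{N_j}$. With $\Delta^\xi$ the forward differences of step $1/p$, Newton's formula gives
$$F(u)=\sum_{|\xi|_1\le p}\binom{pu}{\xi}(\Delta^\xi F)(0).$$
For $u\in[0,1]^{N_j}$, this expresses $F(u)$ through the values $F(\xi/p)$, with coefficients of total absolute value at most $(2p)^p(N_j+1)^p$. Each $\pi_s^j$ equals $\pi_u$ for such a $u$. Therefore
$$\Lambda^j=\Lambda^0+\sum_{|e|=j}\ell_eH_e,\qquad\sum_{|e|=j}|\ell_e|\le2^{Cj}.$$
The numbers $\ell_e$ depend on $\pi$ but not on the model.

For $0\le\zeta<1$ it follows that $\Lambda(\zeta)=\Lambda^0+\sum_ew_eH_e$, where $w_e=(1-\zeta)\zeta^{|e|}\ell_e$. The quantity $\Sigma=\sum_e2^{|e|}|w_e|$ tends to zero with $\zeta$, uniformly in $\pi$. Split the series for $f(w)$ according to whether a word has total level at most $m$. Use (5.10) for the first part. For the second, use the general bound on $a$ together with $1\le2^{-m}\prod_i2^{|e_i|}$. For $\zeta\in[0,c]$ this gives
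$$|(J-J')(\Lambda(\zeta))|\le e^{Cm}\eta^c\sum_k\Sigma^k+2^{-m}\sum_kC^{k+1}\Sigma^k\le C\big(e^{Cm}\eta^c+2^{-m}\big).$$
By Lemma 5.4(3), we may apply Lemma 5.5 on $[0,1]$ with a small constant radius. Its conclusion at $\zeta=1$ is the claimed bound. ∎

*Proof of Theorem 2.2.* First fix $C_1\ge\log4$ so large that, with the constants of Theorem 2.1,
$$e^{Cm}\tau_m^{c/2}\le2^{-m}\qquad\text{for all }m\ge1. \tag{5.11}$$
Then $|\mathscr Q_m|\le e^{Cm}$ and $e^{-Cm}\le\delta_m\le4^{-m}$. We show that, for suitable $C_2$ and all $m\ge1$,
$$\tau_m\le\tau\ \text{ and }\ \Delta\le\eta_m\quad\Longrightarrow\quad\sup_\pi|J(\pi)-J'(\pi)|\le C2^{-cm}. \tag{5.12}$$

Take $\Lambda\in\mathscr Q_m$, with slot $[t_0,t_0+\delta_m)$. Let $\nu,\nu'$ be the state laws of the two models at time $t_0$ under $\varphi^\circ$. Let $d_0$ be the difference of their running rewards accumulated by then, so that $|d_0|\le2L\tau_m$. Define
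$$f(t)=d_0+y^\Lambda(t;\nu)-y'^{\,\Lambda}(t;\nu').$$
By construction, $|f(t)-(y-y')(t_0+t)|\le2\eta_m$ for $0\le t<\delta_m$. Hence $\int_0^{\delta_m}|f|\,dt\le3\eta_m$.

By Lemma 5.4(2), we may apply Lemma 5.5 on $[\delta_m/2,1]$ with $\rho=c\varrho$. Here $\varrho(\delta_m/2)=\delta_m/2$. So the initial segment lies in $[0,\delta_m]$, and the mean of $|f|$ over it is at most $e^{Cm}\eta_m$. By (5.5), $\omega\ge e^{-Cm}$. These constants do not depend on $C_2$. We can therefore fix $C_2$ so large that, for all $m\ge1$,
$$|f(1)|\le C\exp\big(-e^{-Cm}(e^{C_2m}-Cm)\big)\le C\tau_m .$$

Lemma 5.1 gives $\mathcal W_1(\nu,\mu_0)+\mathcal W_1(\nu',\mu_0')\le C\sqrt{\tau_m}$, and then
$$|J(\Lambda)-J'(\Lambda)|\le C\sqrt{\tau_m}.$$
The initial laws are changed only after the analytic continuation, so this error is not amplified. By the Lipschitz bound in Lemma 5.1, the same estimate holds for every $s\in[0,1]$ in (2.3). Theorem 2.1 and (5.11) now give (5.12).

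Put $\ell=\log(1/\Delta)\ge1$ and $m=\lfloor C_2^{-1}\log\ell\rfloor$, so that $\Delta\le\eta_m$. If $m\ge1$ and $\tau_m\le\tau$, then (5.12) gives the bound $C\ell^{-\kappa}$ for small enough $\kappa$. Otherwise $\tau\le e^{-C_1m}\le C\ell^{-C_1/C_2}$. In that case $\tau^{-1}\ell^{-\kappa}\ge c$ for $\kappa\le C_1/C_2$, and the claim follows from $|J|,|J'|\le2L$. Letting $\Delta\to0$ proves the last assertion. ∎

*Proof of Theorem 3.1(1).* Use Algorithm 1, with $M$ so large that $\tau\le1/2$. Its sequence of models exists because $L^1(0,\tau)$ is separable, and its last step is possible by Lemma 5.3.

Let $y$ be the true reward curve under $\varphi^\circ$. In $L^1(0,\tau)$ we have
$$\|\hat y-y\|_{L^1}\le2\|Y-y\|_{L^1}+M^{-1/2}.$$
By Lemma 5.6 and Markov's inequality, this is at most $M^{-1/4}$ with probability at least $1-CM^{-1/4}$. On that event, Theorem 2.2 shows that the selected and true values of every policy differ by at most $C\tau^{-1}(\log M)^{-\kappa}=C\tau$. Hence $J(\hat\varphi)\ge V^*-C\tau$ on that event.

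Condition on the history up to time $\tau$, which fixes $\hat\varphi$ and the positions of the agents. By Lemmas 5.6 and 5.1, the expected remaining reward is at least
$$y^{\hat\varphi}(1-\tau;\mu_\tau^M)-CM^{-1/2}\ \ge\ J(\hat\varphi)-C\big(\sqrt\tau+\mathcal W_1(\mu_\tau^M,\mu_0)+M^{-1/2}\big).$$
The drift is bounded, so $\mathbb E\mathcal W_1(\mu_\tau^M,\mu_0^M)\le C\sqrt\tau$. Comparing masses on cubes of side about $M^{-1/(n+2)}$ gives $\mathbb E\mathcal W_1(\mu_0^M,\mu_0)\le CM^{-1/(n+2)}$. The running reward collected before $\tau$ is at least $-L\tau$. Altogether,
$$\operatorname{Reg}_M\le C\sqrt\tau=C(\log M)^{-\kappa/4}.\qquad∎$$

*Proof of Theorems 3.1(2) and 3.2.* We use one construction. The planner must choose a direction of travel at the start, while the evidence for the better direction arrives late.

*Step 1: two models.* Choose smooth odd functions $\psi,\chi$ on $\mathbb T$, bounded by $1/2$. Within $[0,1/2]$, let $\psi$ be positive on $(0,1/8)$ and zero elsewhere, and let $\chi$ be positive on $(5/32,3/8)$ and zero elsewhere. Take $\sigma=I$, $G=0$ and
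$$\mu_0=\big(1+\tfrac12\cos2\pi x_1\big)\big(1+\psi(x_2)\big)\,dx,\qquad w(\mu)=\int\chi(x_2)\,\mu(dx).$$
For a small constant $\epsilon\le1/16$, define the models $+$ and $-$ by
$$b_1^\pm=\frac18\int a_1'\,\Gamma(dx',da')\pm\epsilon\,w(\mu),\qquad r=\sin(2\pi x_1)\int\sin(2\pi x_1')\,\mu(dx'),$$
with all other drift coordinates zero. Both have smooth pairwise kernels.

The second coordinate is uncontrolled. So $\mathsf w(t)=w(\mu_t)$ is independent of the control and the sign, and
$$\mathbb E|w(\mu_t^M)-\mathsf w(t)|^2\le C/M. \tag{5.13}$$
On odd functions the heat semigroup acts as the Dirichlet semigroup of $(0,1/2)$. The supports of $\psi$ and $\chi$ are separated. Therefore $0<\mathsf w(t)\le Ce^{-c/t}$ for $t>0$. Put $\mathsf W(t)=\int_0^t\mathsf w$. With $\tau=c/\log M$ and $M$ large,
$$\mathsf w\ge0,\qquad\mathsf W(1/2)>0,\qquad \tau\le1/4,\qquad\mathsf w\le M^{-1/2}\ \text{on }[0,\tau]. \tag{5.14}$$
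We show that (5.13) and (5.14) force regret at least $c\tau-CM^{-1/2}$ in one of the models.

*Step 2: the cost of a wrong start.* For any learner, let
$$\vartheta_t=\frac1{8M}\sum_i\int_0^t\alpha^i_{s,1}\,ds,\qquad\text{so that }|\dot\vartheta_t|\le\frac18.$$
All first coordinates receive the same drift. With this common shift removed, they are independent Brownian particles with first Fourier coefficient $\rho_t=\frac14e^{-2\pi^2t}$. Hence, uniformly over learners, the expected reward in model $\pm$ is
$$\mathbb E^\pm\int_0^1\rho_t^2\sin^2\big(2\pi(\vartheta_t\pm\epsilon\mathsf W(t))\big)\,dt+O(M^{-1/2}).$$
Put $\theta_t^*=t/8+\epsilon\mathsf W(t)\le3/16$. The constant action $a_1=\pm1$ shows that $V^*\ge\int_0^1\rho_t^2\sin^2(2\pi\theta_t^*)\,dt$ in both models.

In model $+$ we always have $|\vartheta_t+\epsilon\mathsf W(t)|\le\theta_t^*$. On the event $\{\vartheta_\tau\le0\}$, for $t\ge1/2$,
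$$|\vartheta_t+\epsilon\mathsf W(t)|\le\theta_t^*-\min\{\tau/8,\ 2\epsilon\mathsf W(1/2)\}.$$
The function $\sin^2(2\pi\theta)$ increases on $[0,3/16]$, with derivative bounded below on $[1/32,3/16]$. The same argument applies to model $-$. So, with $c$ depending on $\epsilon$,
$$\operatorname{Reg}_M^\pm\ge c\tau\,\mathbb P^\pm(\pm\vartheta_\tau\le0)-CM^{-1/2}. \tag{5.15}$$

*Step 3: the sign cannot be detected in time.* The reward function is the same in both models. By Girsanov's theorem, (5.13) and (5.14), the relative entropy between the laws of all observations up to time $\tau$ is
$$2\epsilon^2M\int_0^\tau\mathbb E\,w(\mu_t^M)^2\,dt\le C\epsilon^2 .$$
Fix $\epsilon$ so that this is at most $1/2$. The variable $\vartheta_\tau$ is determined by these observations and the seed. Pinsker's inequality gives
$$\mathbb P^+(\vartheta_\tau\le0)+\mathbb P^-(\vartheta_\tau\ge0)\ge\tfrac12 .$$
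Together with (5.15), this proves Theorem 3.1(2).

*Step 4: weakened assumptions.* In each case of Theorem 3.2 we modify the construction so that (5.13) and (5.14) hold with $\tau$ independent of $M$.

1. Remove the noise from the second coordinate and give that coordinate the constant drift $1/8$. Then $\mathsf w(t)=\int\chi(x+t/8)\psi(x)\,dx$. This vanishes for $t\le1/4$ and is positive for $1/4<t\le1$. Girsanov's theorem is needed only in the first coordinate and in the reward signals.
2. Replace $w$ by $\Xi(w)$. Here $\Xi:\mathbb R\to[0,1]$ is smooth, vanishes up to half the original value of $\mathsf w(1/2)$, and is positive beyond that point.
3. Replace $w$ by a smooth function of time with values in $[0,1]$ that vanishes exactly on $[0,1/4]$.

Steps 2 and 3 then give regret at least $c-CM^{-1/2}$ in one of the two models. ∎

## References

[1] Z. Cheng, X. Guo, H. Pham and Y. Zhang. Actor-critic learning for extended mean field control with deterministic policies. arXiv:2607.11005, 2026.

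[2] B. Acciaio, J. Backhoff-Veraguas and R. Carmona. Extended mean field control problems: stochastic maximum principle and transport perspective. *SIAM J. Control Optim.* 57, 2019.

[3] S. Angenent. Nonlinear analytic semiflows. *Proc. Roy. Soc. Edinburgh Sect. A* 115, 1990.

[4] E. Bayraktar, M. Hernandez, Q. Yan and Y. Zhu. Policy gradient for continuous-time mean-field control. arXiv:2605.20718, 2026.

[5] E. Bayraktar and A. D. Kara. Learning with linear function approximations in mean-field control. arXiv:2408.00991.

[6] J. Carruth, M. F. Eggl, C. Fefferman and C. W. Rowley. Optimal agnostic control of unknown linear dynamics in a bounded parameter range. arXiv:2309.10138.

[7] J. Cheng and M. Yamamoto. Identification of convection term in a parabolic equation with a single measurement. *Nonlinear Anal.* 50, 2002.

[8] A. Cohen and R. DeVore. Kolmogorov widths under holomorphic mappings. *IMA J. Numer. Anal.* 36, 2016.

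[9] M. F. Djete. Extended mean field control problem: a propagation of chaos result. arXiv:2006.12996.

[10] M. F. Djete. Large population games with interactions through controls and common noise: convergence results and equivalence between open-loop and closed-loop controls. arXiv:2108.02992.

[11] D. Henry. *Geometric Theory of Semilinear Parabolic Equations*. Lecture Notes in Mathematics 840, Springer, 1981.

[12] J. Huang, B. Yardim and N. He. On the statistical efficiency of mean-field reinforcement learning with general function approximation. *AISTATS*, 2024.

[13] P.-E. Jabin and Z. Wang. Mean field limit and propagation of chaos for Vlasov systems with bounded forces. *J. Funct. Anal.* 271, 2016.

[14] A. Jamal, S. Mekkaoui, Y. Hafsi and H. Pham. Randomized transport maps for model-free policy-gradient mean-field control. arXiv:2610.11619, 2026.

[15] M. Meunier, H. Pham and C. Reisinger. Model-free policy gradient for discrete-time mean-field control. arXiv:2601.11217, 2026.

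[16] J. Mujica. *Complex Analysis in Banach Spaces*. North-Holland, 1986.

[17] B. Pásztor, A. Krause and I. Bogunovic. Efficient model-based multi-agent mean-field reinforcement learning. *Trans. Mach. Learn. Res.*, 2023.

[18] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[19] H. J. Sussmann. Single-input observability of continuous-time systems. *Math. Systems Theory* 12, 1979.
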